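\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{latexsym,amssymb,amsmath,url}

\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cX{\mathcal{X}}
\def\pp{\overline{p}}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}
\def\proof{\par\noindent{\em Proof. }}
\def\eproof{\hfill{$\Box$}\bigskip}
\def\sus{\subset}
\def\de{\delta}
\def\ep{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\title{How many cardinalities determine the number of errors?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
P\'olya estimated the number $m$ of errors in a text from the triple
$(a,b,c)$ that counts the errors found by one proofreader, by another, and
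by both. Klazar gave a finite model of the proofreaders and asked whether
the triples of all their runs determine $m$. They do, and we find how many
are needed. Suppose that the efficiencies $p,q\in(0,1)$ are fixed but unknown,
and that we see $N$ triples coming from randomly chosen runs. As
$m\to\infty$, the optimal (locally minimax) probability of finding $m$
exactly is
$2\Phi\big(\frac12\sqrt{Npq/(m(1-p)(1-q))}\,\big)-1+o(1)$,
however the triples share their runs. This follows from a sharp lower bound
for all estimators and all precisions. The bound holds for any hereditary
family of overlaps of boundedly many independent runs with efficiencies
bounded away from $0$ and $1$.
\end{abstract}

\section{Introduction. $(r,\de)$-designs}

Two proofreaders read the same text. The first lists $a$ errors, the second
lists $b$, and $c$ errors are on both lists. G.~P\'olya \cite{poly} proposed
$ab/c$ as an estimate of the total number $m$ of errors; in ecology this is
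the Lincoln--Petersen estimator. M.~Klazar \cite{klaz} modelled a proofreader
with rational efficiency $p$ by a finite list of {\em runs}, such that a
uniformly random run notices the positions of the text independently, each
with probability $p$. For two proofreaders with efficiencies $p$ and $q$ he
proved that if $\omega(m)\to\infty$, then $|ab/c-m|\le\omega(m)\sqrt m$ for
almost all pairs of runs \cite[Theorem~1.5 and Corollary~1.6]{klaz}. In
\cite[Section~3]{klaz} he asked whether $m$ can be recovered from the multiset
$V$ of the triples $(a,b,c)$ of all pairs of runs, with $p$ and $q$ either
known or unknown.

With the whole of $V$ the task is easy. The averages of $ab$ and $c$ over $V$
are $pqm^2$ and $pqm$, so for $m\ge1$ the pooled ratio
\begin{equation}\label{eq_pool}
{\textstyle\sum ab\,\big/\sum c}
\end{equation}
equals $m$. But $V$ is exponentially large. How far can the precision
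$\sqrt m$ be improved if we see only $N$ triples, and for which $N$ does $m$
become known exactly? Theorem~\ref{thm_main} answers this in both versions,
with the exact constant. It also covers more proofreaders and higher
overlaps. Its proof occupies Section~\ref{sec_proof}, and
Section~\ref{sec_concl} examines its hypotheses.

We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$ and $[k]=\{1,\dots,k\}$.
Inclusions $\sus$ allow equality, and logarithms are natural. For a tuple
$(x_j)$ and a set $F$ of indices we put $x_F=\prod_{j\in F}x_j$, so that
$x_\emptyset=1$. By $\Phi$ we denote the standard normal distribution
function, and
$$
\Gamma(\lambda)=2\Phi(\lambda/2)-1\,.
$$
Let $r\in\N$ and $\de\in(0,\frac12]$. A design specifies which cardinalities
we are told.

\begin{defi}[$(r,\de)$-designs]
An $(r,\de)$-design is a triple $(J,\cK,\pp)$ of the following objects.
\begin{enumerate}
\item $J$ is a nonempty finite set, whose elements we call runs.
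\item $\cK$ is a family of subsets of $J$, each with at most $r$ elements.
It contains all singletons and is hereditary, that is, closed under taking
subsets.
\item $\pp=(p_j)_{j\in J}\in[\de,1-\de]^J$ is the tuple of efficiencies.
\end{enumerate}
For $t\in\{1,2\}$ let $\cK_t=\{F\in\cK\colon|F|\ge t\}$. We set $d=|\cK_1|$,
$$
\omega_j=\frac{p_j}{1-p_j}\quad\text{and}\quad I_t=\sum_{F\in\cK_t}\omega_F\,.
$$
The design is linked if every run lies in a member of $\cK_2$.
\end{defi}

\begin{defi}[reports and estimators]
Let $\mu$ be the product distribution on $\{0,1\}^J$ with means $p_j$, and let
$X,X_1,X_2,\dots$ be independent with distribution $\mu$. We read $X_{ij}=1$
as ``the run $j$ finds the error $i$''. The report on a text with $m$ errors
is the tuple $(c_F)_{F\in\cK_1}$, where
$$
c_F=|\{i\in[m]\colon X_{ij}=1\text{ for every }j\in F\}|\,.
$$
Its distribution is denoted by $P_{m,\pp}$. An estimator is any real function
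of the report.
\end{defi}

By \cite[Proposition~1.2]{klaz}, this is the distribution obtained when each
run is drawn uniformly and independently from the list of one of Klazar's
proofreaders. For rational efficiencies the probabilities $P_{m,\pp}$ are
therefore ratios of cardinalities in his model. We assume that texts are long
enough to hold the numbers of errors under discussion.

Let $\sigma_j=\sqrt{p_j(1-p_j)}$ and
$\chi_F(x)=\prod_{j\in F}(x_j-p_j)/\sigma_j$. The functions $\chi_F$ are
orthonormal with respect to $\mu$. For $I_t>0$ we define
$$
Z_t=-\frac1{\sqrt{mI_t}}\sum_{i=1}^m\sum_{F\in\cK_t}\chi_F(0)\chi_F(X_i)\,.
$$
A weighted inclusion--exclusion formula explains the role of $I_1$.

\begin{prop}\label{prop_T1}
The variables $Z_t$ have mean $0$ and variance $1$. The estimator
$$
T_1=\frac1{I_1}\sum_{F\in\cK_1}\omega_F
\sum_{\emptyset\ne G\sus F}(-1)^{|G|+1}\frac{c_G}{p_G}
$$
satisfies $T_1=m+Z_1\sqrt{m/I_1}$.
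\end{prop}
\proof
The first claim follows from orthonormality and $\chi_F(0)^2=\omega_F$. The
inner sum in $T_1$ equals $m-\sum_i\prod_{j\in F}(1-X_{ij}/p_j)$, and
$\omega_F\prod_{j\in F}(1-x_j/p_j)=\chi_F(0)\chi_F(x)$.
\eproof

Our main result is that asymptotically no function of the report is better
than $T_1$, and that not knowing the efficiencies costs exactly the singleton
terms of $I_1$.

\begin{thm}\label{thm_main}
For all $r$, $\de$ and $\ep>0$ there is a $C$ such that the following holds for
every integer $m\ge C$, every $(r,\de)$-design and every $\alpha\in\N_0$. Let
$$
\Gamma_t=\Gamma\big((2\alpha+1)\sqrt{I_t/m}\,\big)\,.
$$
\begin{enumerate}
\item (Known efficiencies.) For every estimator $T$ there is an integer
$m'\in[m,m+C\sqrt m]$ such that
$$
P_{m',\pp}\big(|T-m'|\le\alpha\big)\le\Gamma_1+\ep\,.
$$
\item (Unknown efficiencies.) If the design is linked, then for every
estimator $T$ there is an integer $m'\in[m,m+C\sqrt m]$ such that
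$$
P_{m',(m/m')\pp}\big(|T-m'|\le\alpha\big)\le\Gamma_2+\ep\,.
$$
\item (Sharpness.) Let $T^*$ denote $T$ rounded to a nearest integer. Then
$P_{m,\pp}(|T_1^*-m|\le\alpha)\ge\Gamma_1-\ep$. For linked designs there is an
estimator $T_2$, determined by $\cK$ alone, such that
$P_{m,\pp}(|T_2^*-m|\le\alpha)\ge\Gamma_2-\ep$ if $d\le m^2$.
\end{enumerate}
\end{thm}

Some freedom in $m'$ is unavoidable, since a constant estimator is right for
one value of $m$. In item~2 only a common factor of the efficiencies has to be
unknown. We summarize the three items by saying that the {\em optimal
probability} of precision $\alpha$ is $\Gamma_1+o(1)$ for known efficiencies
and $\Gamma_2+o(1)$ for unknown ones. Precision $0$ is exact recovery.

We draw two consequences. The first concerns $V$. Draw $k$ runs of the first
proofreader and $l$ runs of the second, uniformly and independently. Fix in
advance a bipartite graph $E\sus[k]\times[l]$ with $N$ edges and no isolated
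vertices, and reveal the triple $(a,b,c)$ of every edge. The vertices and edges
of $E$, together with $\emptyset$, form a linked design with $r=2$.

\begin{cor}\label{cor_two}
Fix rational $p,q\in(0,1)$ and let $m\to\infty$. If $p$ and $q$ are unknown,
the optimal probability of precision $\alpha$ is
$$
\Gamma\Big((2\alpha+1)\sqrt{{\textstyle\frac Nm\cdot\frac{pq}{(1-p)(1-q)}}}\,\Big)+o(1)\,,
$$
uniformly in $E$ and $\alpha$. It is attained by rounding the ratio
(\ref{eq_pool}) of the $N$ triples. If $p$ and $q$ are known, the term
$\frac1m(\frac{kp}{1-p}+\frac{lq}{1-q})$ is added under the root. In both
versions the optimal probability of exact recovery tends to $1$ if and only if
$N/m\to\infty$.
\end{cor}

For unknown $p$ and $q$, all pairs formed from $\sqrt N$ runs of each
proofreader are thus worth as much as $N$ fresh pairs. The ratio
(\ref{eq_pool}), which is of the type introduced by Schnabel \cite{schn}, needs
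only the multiset of the triples. The lower bound holds even if we know which
edge produced which triple.

\begin{cor}\label{cor_IE}
Fix $r\ge2$, $p\in(0,1)$ and $\kappa>0$, and let $m\to\infty$. Take
$k\sim\kappa m^{1/r}$ independent runs with efficiency $p$, and reveal $c_F$
for all nonempty sets $F$ of at most $r$ runs. Whether $p$ is known or not, the
optimal probability of exact recovery tends to
$$
\Gamma\Big(\frac1{\sqrt{r!}}\Big(\frac{\kappa p}{1-p}\Big)^{r/2}\Big)\,.
$$
\end{cor}

Both corollaries follow by evaluating $I_1$ and $I_2$, apart from the claim
about (\ref{eq_pool}), which we prove together with item~3. In
Corollary~\ref{cor_IE} every error is found by some run with probability
tending to $1$. So the corollary also tells how well the size of a union of
random sets is determined by their intersections of order at most $r$. For
worst-case sets this is the approximate inclusion--exclusion problem of Linial
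and Nisan \cite{LN}.

Asymptotic estimation of $m$ from a fixed number of runs is classical
\cite{darr,sana}. So is the case $r=1$, the binomial $n$ problem, in which the
counts are independent \cite{FF,schm}. The new part of Theorem~\ref{thm_main}
is the lower bound for dependent counts whose number may be as large as $m$.
One would like to replace the report by a Gaussian vector, but the central
limit theorems known to us stop short of this range, and in the Gaussian
analogue of the problem the replacement fails there. The pairwise scalar
products of $k$ Gaussian vectors in $\R^m$ become independent normal variables
only at $m\gg k^3$ \cite{BDER}, and a $k\times k$ bipartite block of them only
at $m\gg k^2$ \cite{BBH}. Davis \cite{davi} reaches the cubic regime for a
lattice problem of this kind; see \cite{DK} for tensors. Exact recovery from
these pairwise counts takes place at $m\asymp k^2$. The closest lower bound we
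know is Eldan's \cite{elda}, see also \cite[Theorems~5 and~6]{BDER}. It
concerns telling dimension $m$ from $m+1$ for rotation invariant vectors, where
the threshold is $k\asymp m$.

We avoid the Gaussian approximation and estimate only the entropy of the
report. That entropy increments of a random walk decrease, and control the
effect of one step, is due to Kaimanovich and Vershik \cite{KV}; see
\cite{BDKY} for a quantitative use. Our entropy estimate combines exponential
tilting with Fourier inversion, as in \cite{BH}. The last step of the proof
adapts the self-correction of polynomials by finite differences \cite{AKKLR}.

\section{Proof of Theorem~\ref{thm_main}}\label{sec_proof}

Besides $r$ and $\de$ we fix a number $\Lambda>0$. Constants in $O(\cdot)$ and
$\Omega(\cdot)$ depend only on these three parameters. The symbol $o(\cdot)$
refers to $m\to\infty$ and is uniform in everything else. We write $O_P$ and
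$o_P$ for the versions in probability. Total variation distance, entropy and
relative entropy are denoted by $\TV$, $H$ and $\KL$. We use their basic
properties \cite{CT}, including Pinsker's inequality
$\|R-Q\|_1^2\le2\,\KL(R\|Q)$. The lower bounds rest on the following estimate.

\begin{prop}\label{prop_TV}
For every $(r,\de)$-design and every $h\in\N$ with $h^2d\le\Lambda m$ the
following holds.
\begin{enumerate}
\item $\TV(P_{m,\pp},\,P_{m+h,\pp})=\Gamma\big(h\sqrt{I_1/m}\,\big)+o(1)$.
\item If the design is linked and $\pp'=\frac m{m+h}\pp$, then
$\TV(P_{m,\pp},\,P_{m+h,\pp'})=\Gamma\big(h\sqrt{I_2/m}\,\big)+o(1)$.
\end{enumerate}
\end{prop}

Its proof closes the section. Throughout we need Bonami's inequality
\cite[Chapters~9 and~10]{odon}, and we recall its standard proof.

\begin{lem}\label{lem_bon}
A multilinear polynomial $f$ of degree at most $r$ in independent
$\{0,1\}$-variables with means in $[\de,1-\de]$ satisfies
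$\E f^4\le(8/\de)^r(\E f^2)^2$.
\end{lem}
\proof
Write $f=f_0+Yf_1$, where $Y$ is the last variable normalized to mean $0$ and
variance $1$, and $f_0,f_1$ do not involve it. As $|Y|\le\de^{-1/2}$, expansion
and the AM--GM inequality give
$\E f^4\le\E f_0^4+8\,\E f_0^2f_1^2+3\de^{-1}\E f_1^4$. Now use the
Cauchy--Schwarz inequality, $\deg f_1\le r-1$, $8/\de\ge16$, and induction on
the number of variables.
\eproof

By this lemma and the Berry--Esseen theorem,
\begin{equation}\label{eq_BE}
\sup_{u\in\R}|\Pr(Z_t\le u)-\Phi(u)|=O(m^{-1/2})\,.
\end{equation}

\medskip\noindent
{\bf Deduction of items 1 and 2 from Proposition~\ref{prop_TV}. }Let $t$ be the
number of the item and let $h=2\alpha+1$. We may assume that
$\Gamma_t<1-\ep$. We have $d=O(I_t)$; for $t=2$ this holds because a linked
design has $d\le3|\cK_2|$. Hence $h^2d\le\Lambda m$ for some
$\Lambda=\Lambda(r,\de,\ep)$.

Let $L=\lceil2/\ep\rceil$ and $m_s=m+sh$ for $0\le s<L$, so that
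$m_s=m+O(L\sqrt m)$. Let $P_s=P_{m_s,\pp}$ if $t=1$, and
$P_s=P_{m_s,(m/m_s)\pp}$ if $t=2$. For large $m$ all efficiencies here lie in
$[\de/2,1-\de/2]$, and $I_t$ changes only by a factor $1+o(1)$. The proposition,
applied with $\de/2$, gives $\TV(P_s,P_{s+1})=\Gamma_t+o(1)$. The events
$|T-m_s|\le\alpha$ are disjoint, and pointwise
$\max_sP_s\le P_0+\sum_{s<L-1}(P_{s+1}-P_s)_+$. Therefore
$$
\sum_{s<L}P_s(|T-m_s|\le\alpha)\le1+\sum_{s<L-1}\TV(P_s,P_{s+1})\,.
$$
One of the terms on the left is at most $1/L+\Gamma_t+o(1)$, and we take the
corresponding $m_s$ for $m'$.
\eproof

\noindent
{\bf Proof of item 3 and of the claim about (\ref{eq_pool}). }By (\ref{eq_BE})
it suffices to show that the estimator in question equals
\begin{equation}\label{eq_lin}
m+(Z_t+o_P(1))\sqrt{m/I_t}\,.
\end{equation}
For $T_1$ this is Proposition~\ref{prop_T1}. For the triple of an edge $jj'$ in
Corollary~\ref{cor_two} we have
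$$
{\textstyle ab-mc=-m\sum_i(X_{ij}-p)(X_{ij'}-q)+(a-pm)(b-qm)\,.}
$$
Over all edges, the first terms add up to $(1-p)(1-q)m\sqrt{mI_2}\,Z_2$. The
second terms are orthogonal and add up to $O_P(m\sqrt N)$. Also
$\sum c=(1+o_P(1))Npqm$ and $Npq=(1-p)(1-q)I_2$. So the ratio (\ref{eq_pool})
satisfies (\ref{eq_lin}) with $t=2$.

We define $T_2$. Write $c_j=c_{\{j\}}$. For real $y>\max_jc_j$ let
$U(y)=\sum_{F\in\cK_2}U_F(y)$, where
$$
U_F(y)=\prod_{j\in F}\Big(1-\frac{c_j}y\Big)^{-1}
\sum_{G\sus F}(-1)^{|G|}c_G\prod_{j\in F\setminus G}\frac{c_j}y
$$
and $c_\emptyset$ is read as $y$. Let $T_0$ be P\'olya's estimate for one fixed
pair in $\cK$, and let $T_2$ be the zero of $U$ nearest to $T_0$. We put
$T_2=0$ if this is not well defined.

By Hoeffding's inequality and $d\le m^2$, with probability $1-o(1)$ we have
$|c_G-mp_G|\le m^{0.6}$ for all $G\in\cK_1$. Call this event $\mathcal A$. The
derivative $U_F'(y)$ is a rational function of $y/m$ and the $c_G/m$, with
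gradient $O(1)$ near the point $y/m=1$, $c_G/m=p_G$. If $c_G=mp_G$ for all
$G\ne\emptyset$, the sum in $U_F$ equals
$p_F\big((y-m)(m/y)^{|F|}+m(m/y-1)^{|F|}\big)$. As $|F|\ge2$, the value of
$U_F'$ at that point is $\omega_F$. Thus on $\mathcal A$ we have
\begin{equation}\label{eq_der}
U'(y)=(1+o(1))I_2\ \text{ for }|y-m|\le m^{0.7},\quad\text{and}\quad
T_0=m+O(m^{0.6})\,.
\end{equation}

Let $Y^0_{ij}=(p_j-X_{ij})/(1-p_j)$. Let $Y_{ij}$ be the same expression with
$c_j/m$ in place of $p_j$, except that $Y_{ij}=0$ if $c_j/m>1-\de/2$. On
$\mathcal A$ we have $U_F(m)=\sum_i\prod_{j\in F}Y_{ij}$. The pairs
$(Y_{ij},Y^0_{ij})$ are bounded and exchangeable in $i$, different runs $j$ are
independent, and $\E(Y_{ij}-Y_{ij}^0)^2=O(1/m)$. From $\sum_iY_{ij}=0$ we get
that $\E Y_{ij}=0$, and that $\E Y_{ij}Y_{i'j}$ and $\E Y_{ij}Y^0_{i'j}$ are
$O(1/m)$ for $i\ne i'$. Hence the variables
$$
{\textstyle\sum_i\big(\prod_{j\in F}Y_{ij}-\prod_{j\in F}Y^0_{ij}\big),\quad F\in\cK_2\,,}
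$$
are orthogonal, with second moments $m\cdot O(1/m)+m^2\cdot O(1/m^2)=O(1)$.
Since $\prod_{j\in F}Y^0_{ij}=\chi_F(0)\chi_F(X_i)$, we obtain
$U(m)=-\sqrt{mI_2}\,Z_2+O_P(\sqrt d)$. By (\ref{eq_der}), with probability
$1-o(1)$ the function $U$ has a unique zero in $|y-m|\le m^{0.7}$, and this
zero is $T_2$. The mean value theorem gives (\ref{eq_lin}).
\eproof

Three lemmas lead to Proposition~\ref{prop_TV}. The first says that a
polynomial whose values are nearly integers is close to an integer polynomial,
with no loss in the number of variables. Let $\langle u\rangle$ be the distance
from $u$ to $\Z$. For a hereditary family $\cL\sus\cK$ and $\theta\in\R^\cL$
let $f_\theta(x)=\sum_{G\in\cL}\theta_Gx_G$.

\begin{lem}\label{lem_int}
If $\eta=\E\langle f_\theta(X)\rangle^2$ is smaller than a suitable constant
$\eta_0(r,\de)>0$, then $\E f_{\theta'}(X)^2=O(\eta)$ for some
$\theta'\in\theta+\Z^\cL$.
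\end{lem}
\proof
We use induction on the degree $s$ of $f=f_\theta$. The constant case is clear,
so let $s\ge1$. We may assume that $|\theta_G|\le\frac12$ whenever $|G|=s$.

Take disjoint sets $J_1,\dots,J_s\sus J$ and an independent copy $X'$ of $X$.
For $A\sus[s]$ let $X^A$ agree with $X'$ on $\bigcup_{i\in A}J_i$ and with $X$
elsewhere. Then
$$
\Delta:=\sum_{A\sus[s]}(-1)^{|A|}f(X^A)
=\sum_G\theta_G\prod_{j\in G}(X_j-X_j')\,,
$$
where $X_j,X_j'$ now denote coordinates, and $G$ runs through the transversals,
the $s$-sets in $\cL$ that meet every $J_i$. So
$v:=\E\Delta^2=2^s\sum_G\theta_G^2\sigma_G^2$. By the triangle inequality,
$\E\langle\Delta\rangle^2\le\beta:=4^s\eta$. As
$\langle u\rangle^2\ge u^2-4u^4$ for all real $u$, Lemma~\ref{lem_bon} gives
\begin{equation}\label{eq_boot}
v-4(8/\de)^rv^2\le\beta\,.
\end{equation}
We show by induction on $\sum|J_i|$ that $v\le2\beta$. If all $|J_i|\le1$, then
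$|\Delta|\le\frac12$ and $v\le\beta$. Otherwise split some $J_i$ into two
nonempty parts. The quantity $v$ is additive under the splitting, so
$v\le4\beta$. For small $\eta_0$ the left side of (\ref{eq_boot}) is then at
least $v/2$, and hence $v\le2\beta$.

Now put every run independently into a uniformly random $J_i$. An $s$-set
becomes a transversal with probability $s!/s^s$, and therefore
$\sum_{|G|=s}\theta_G^2\sigma_G^2=O(\eta)$. This sum is $\E g^2$ for
$g=\sum_{|G|=s}\theta_G\sigma_G\chi_G$. The polynomial $f-g$ is supported on
$\cL$, has degree less than $s$, and $\E\langle f-g\rangle^2=O(\eta)$. We apply
the inductive hypothesis to it and add $g$ back.
\eproof

We view the report as a random walk. Let $\xi(x)=(x_F)_{F\in\cK}\in\Z^\cK$ and
$$
S_m=\xi(X_1)+\dots+\xi(X_m)\,.
$$
So $S_m$ is the report with one more coordinate, indexed by $\emptyset$ and
equal to $m$.

\begin{lem}\label{lem_ent}
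If $d\le\Lambda m$, then
\begin{equation}\label{eq_ent}
H(S_m)=\sum_{F\in\cK_1}{\textstyle\frac12}\log(2\pi\mathrm{e}\,m\sigma_F^2)+o(d)
\end{equation}
and $H(S_{m+1})-H(S_m)\le(1+o(1))\,d/(2m)$.
\end{lem}
\proof
{\em Upper bound in (\ref{eq_ent}).} Reveal the counts $c_F$ in order of
increasing $|F|$. The difference $c_F-\sigma_F\sum_i\chi_F(X_i)$ is a function
of the earlier counts. So the mean conditional variance of $c_F$ is at most
$m\sigma_F^2$. An integer variable with variance $v$ has entropy at most
$\frac12\log(2\pi\mathrm{e}(v+\frac1{12}))$, as one sees by adding an
independent uniform variable on $[0,1]$. The chain rule and Jensen's inequality
give the bound.

\smallskip
{\em Lower bound in (\ref{eq_ent}).} Among any $k$ runs, there is one that lies
in at most $\min(rd/k,\,k^{r-1})\le(rd)^{1-1/r}$ of the members of $\cK$ formed
from these runs. We repeatedly remove such a run and order $J$ in reverse. Then
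for each $j$ the hereditary family
$$
\cL=\{F\setminus\{j\}\colon F\in\cK_1\text{ has last element }j\}
$$
has size $D=O(m^{1-1/r})$. Let $W=(c_{G\cup\{j\}})_{G\in\cL}$, and let $\cX$
consist of all $X_{ij'}$ with $j'$ preceding $j$. Write $p=p_j$,
$\sigma=\sigma_j$ and $Y_i=X_{ij}$. The counts with an earlier last element are
functions of $\cX$. By the chain rule it suffices to prove that
\begin{equation}\label{eq_block}
H(W\mid\cX)\ge\sum_{G\in\cL}{\textstyle\frac12}
\log(2\pi\mathrm{e}\,m\sigma^2\sigma_G^2)-o(D)\,.
\end{equation}

Let $\gamma=1/\log m$, $\phi(u)=\exp(-2\sigma^2\mathrm{e}^{-\gamma}\sin^2\pi u)$
and
$$
\Psi=\int_{[0,1]^\cL}\prod_{i=1}^m\phi(f_\theta(X_i))\,\mathrm{d}\theta\,,
\quad\text{so that}\quad
\E\Psi=\int_{[0,1]^\cL}\big(\E\phi(f_\theta(X))\big)^m\,\mathrm{d}\theta\,.
$$
For all real $u$ we have $\phi(u)\le1-\Omega(\langle u\rangle^2)$ and
$\phi(u)\le1-2\pi^2\sigma^2\mathrm{e}^{-\gamma}u^2+O(u^4)$. By the first bound,
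the $\theta$ with $\E\langle f_\theta\rangle^2>\gamma^2$ contribute at most
$\exp(-\Omega(\gamma^2m))$ to $\E\Psi$. By Lemma~\ref{lem_int} and periodicity,
the other $\theta$ contribute at most the integral over an ellipsoid
$\E f_\theta^2\le O(\gamma^2)$ in $\R^\cL$. There the second bound and
Lemma~\ref{lem_bon} show that the integrand is at most
$\exp(-(1-o(1))2\pi^2\sigma^2m\,\E f_\theta^2)$. The change of basis from the
$x_G$ to the $\chi_G$ is triangular with diagonal entries $\sigma_G$. We
evaluate the Gaussian integral and note that $D\log m=o(\gamma^2m)$. This gives
$\E\Psi\le\Psi_0$ for a number $\Psi_0$ with
\begin{equation}\label{eq_Psi}
-\log\Psi_0=\sum_{G\in\cL}{\textstyle\frac12}\log(2\pi m\sigma^2\sigma_G^2)+o(D)\,.
\end{equation}

Fix $\cX$, and let $\tau_i=f_\vartheta(X_i)$ for some $\vartheta\in\R^\cL$.
Suppose that all $|\tau_i|\le\gamma$. Let
$\psi(\tau)=\log\E\,\mathrm{e}^{\tau(Y_1-p)}$, and reweight the distribution of
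$(Y_i)$ by $\exp\sum_i(\tau_i(Y_i-p)-\psi(\tau_i))$. The weight is a function
of $W$, because $\sum_i\tau_iY_i=\vartheta\cdot W$. The $Y_i$ stay independent.
Since $|\psi'''|\le\psi''$, their new variances $v_i=\psi''(\tau_i)$ lie in
$[\sigma^2\mathrm{e}^{-\gamma},\sigma^2\mathrm{e}^\gamma]$, and
$\psi(\tau_i)\le\frac12\sigma^2\mathrm{e}^\gamma\tau_i^2$. The new
characteristic function of $Y_i$ at $2\pi u$ has modulus
$(1-4v_i\sin^2\pi u)^{1/2}\le\phi(u)$. By Fourier inversion, every value of $W$
has new probability at most $\Psi$. Let $\Pi$ be the original conditional
probability, given $\cX$, of the value taken by $W$. Undoing the weight, we get
for every outcome that
\begin{equation}\label{eq_tilt}
-\log\Pi\ge\Theta-\log\Psi,\quad\text{where}\quad
\Theta={\textstyle\sum_i\tau_i(Y_i-p)-\frac12\sigma^2\mathrm{e}^\gamma\sum_i\tau_i^2}\,.
\end{equation}

This holds for all admissible $\vartheta$ at once, so $\vartheta$ may depend on
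the outcome. We choose it so that
$$
\tau_i=\frac1{m\sigma^2}\sum_{i'=1}^m(Y_{i'}-p)\,\ell(X_i,X_{i'}),
\quad\text{where}\quad \ell(x,y)=\sum_{G\in\cL}\chi_G(x)\chi_G(y)\,.
$$
Here $|\ell|=O(D)$, $\E\,\ell(x,X)^2=\ell(x,x)$ and $\E\,\ell(X,X)=D$. Hence
$\E\sum_i\tau_i(Y_i-p)=D$ and $\sigma^2\,\E\sum_i\tau_i^2\le D+O(D^2/m)$, and
so $\E\Theta\ge D/2-o(D)$.

All terms of $\tau_i$ are $O(D/m)$. Given $X_i$, those with $i'\ne i$ are
independent and centered, with total variance $O(D/m)$. By Bernstein's
inequality, the event $\mathcal B$ that all $|\tau_i|\le\gamma$ fails with
probability at most $2m\exp(-\Omega(\gamma^2m^{1/r}))$. Both $|\Theta|$ and
$|\log\Psi_0|$ are polynomially bounded in $m$. We use (\ref{eq_tilt}) on
$\mathcal B$, the bound $-\log\Pi\ge0$ elsewhere, and $-\log u\ge1-u$:
$$
H(W\mid\cX)\ge\E\big[1_{\mathcal B}\,(\Theta-\log\Psi_0+1-\Psi/\Psi_0)\big]
\ge\E\Theta-\log\Psi_0-o(1)\,.
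$$
With (\ref{eq_Psi}) this proves (\ref{eq_block}).

\smallskip
{\em The increment.} The difference $H(S_{m+1})-H(S_m)$ is the mutual
information of $X_1$ and $S_{m+1}$. It does not increase with $m$, because
$X_1\to S_{m+1}\to S_{m+2}$ is a Markov chain. So it is at most
$(H(S_m)-H(S_{m_1}))/(m-m_1)$, where $m_1=\lfloor(1-\eta)m\rfloor$ and
$\eta\in(0,\frac12)$ is fixed. By (\ref{eq_ent}) this quotient equals
$(-\eta^{-1}\log(1-\eta)+o(1))\,d/(2m)$. We let $\eta\to0$.
\eproof

Let $\chi(x)=(\chi_F(x))_{F\in\cK_1}$. Since $\cK$ is hereditary, there is a
linear map $z\colon\R^\cK\to\R^{\cK_1}$ with $z(\xi(x))=\chi(x)$ for all $x$.
The vector $z(S_\nu)$ has mean $0$, and its covariance matrix is $\nu$ times
the identity. We call $s_\emptyset$ the {\em level} of $s\in\Z^\cK$. For points
$s$ of nonnegative level we define
$$
P(s)=\Pr(S_{s_\emptyset}=s),\quad w(s)=\exp\big(-|z(s)|^2/(2m)\big),\quad
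\rho(s)=P(s)/w(s)\,,
$$
where $|\cdot|$ is the Euclidean norm. A local limit theorem would say that
$\rho$ is nearly constant. We prove only that it changes little under one
random step.

\begin{lem}\label{lem_step}
Let $d\le\Lambda m$, let $\nu$ be an integer with $|\nu-m|\le m^{2/3}$, and let
$u\in[\frac1{r+2},\frac{r+1}{r+2}]$. If the coordinates of $x\in\{0,1\}^J$ are
independent with mean $u$, then
$$
\E_x\sum_{s\colon s_\emptyset=\nu}w(s)\,|\rho(s+\xi(x))-\rho(s)|
=o\big(\sqrt{d/m}\,\big)\,.
$$
\end{lem}
\proof
Let $K(x,y)=\chi(x)\cdot\chi(y)$. Then $|K|=O(d)=O(m)$ and $\E K(X,X)=d$. For
every fixed $x$ we have $\E K(x,X)=0$, $\E K(x,X)^2=K(x,x)$ and, by
Lemma~\ref{lem_bon}, $\E K(x,X)^4=O(d^2)$. Hence
$M_x:=\E\,\mathrm{e}^{K(x,X)/m}=1+K(x,x)/(2m^2)+O(d^{3/2}/m^3)$, and
\begin{equation}\label{eq_M}
(\nu+1)\log M_x=K(x,x)/(2m)+o(d/m)\,.
\end{equation}
Let $\mu_x$ be the distribution with density $\mathrm{e}^{K(x,\cdot)/m}/M_x$
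with respect to $\mu$. This density is $\Omega(1)$ everywhere, and by the same
moment bounds
\begin{equation}\label{eq_dens}
\big\|\,\mathrm{d}\mu_x/\mathrm{d}\mu-1-K(x,\cdot)/m\,\big\|_{L^2(\mu)}=O(d/m^2)\,.
\end{equation}

We compare two distributions on the level $\nu+1$. The first, $R_x$, is that of
$S_\nu+\xi(x)$. The second, $Q_x$, is that of $S_{\nu+1}$ when all $X_i$ are
drawn from $\mu_x$. Thus
$Q_x(s)=P(s)\,\mathrm{e}^{\chi(x)\cdot z(s)/m}M_x^{-\nu-1}$. For $s$ of level
$\nu$, the definitions and (\ref{eq_M}) give
$$
w(s)\rho(s)=R_x(s+\xi(x)),\qquad
w(s)\rho(s+\xi(x))=(1+o(d/m))\,Q_x(s+\xi(x))\,.
$$
It therefore suffices to prove that
\begin{equation}\label{eq_RQ}
\E_x\|R_x-Q_x\|_1=o\big(\sqrt{d/m}\,\big)\,.
\end{equation}

We first prove (\ref{eq_RQ}) for $x$ with distribution $\mu$. Let $Q$ be the
distribution of $S_{\nu+1}$. Under $R_x$ the mean of $z$ is $\chi(x)$, so by
(\ref{eq_M})
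$$
\KL(R_x\|Q_x)=\KL(R_x\|Q)-K(x,x)/(2m)+o(d/m)\,.
$$
The average of the first term on the right is $H(S_{\nu+1})-H(S_\nu)$, and the
average of the second is $-d/(2m)$. Lemma~\ref{lem_ent} gives
$\E_x\KL(R_x\|Q_x)=o(d/m)$. Pinsker's and Jensen's inequalities yield
(\ref{eq_RQ}).

To pass from the means $p_j$ to $u$ we enlarge the design. Choose $B=O(1)$ with
$(1-\de)^B\le\frac1{r+2}$. Let $J'=J\times[B]$, and give every copy of $j$ the
efficiency $p_j$. Let $\cK'$ consist of the sets that project injectively onto
members of $\cK$. This is an $(r,\de)$-design with $d\le d'\le B^rd$. We mark
its objects by primes.

Let $x'\in\{0,1\}^{J'}$, and select one copy of every run in any way. The
selected copies carry a copy of the original design. Let $x$ be the restriction
of $x'$ to them, and let $\tilde\mu$ be the marginal of $\mu'_{x'}$ on them.
Averaging over the other coordinates turns $K'(x',\cdot)$ into $K(x,\cdot)$. By
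(\ref{eq_dens}) for both designs, the densities of $\tilde\mu$ and $\mu_x$
differ by $O(d/m^2)$ in $L^2(\mu)$. Hence
$$
{\textstyle\KL(\tilde\mu\|\mu_x)\le\sum_y(\tilde\mu(y)-\mu_x(y))^2/\mu_x(y)=O(d^2/m^4)\,,}
$$
and the $(\nu+1)$-th powers of these two distributions are at $L^1$-distance
$O(d\,m^{-3/2})$. So the projection to the selected copy of $\cK$ sends
$Q'_{x'}$ to a distribution within $O(d\,m^{-3/2})$ of $Q_x$. It sends
$R'_{x'}$ to $R_x$. Consequently
\begin{equation}\label{eq_proj}
\|R_x-Q_x\|_1\le\|R'_{x'}-Q'_{x'}\|_1+O(d\,m^{-3/2})
\end{equation}
for every $x'$ and every selection. The last term is $o(\sqrt{d/m})$.

Finally, draw $x'$ from $\mu'$ and let the selection depend on it. The $B$
copies of $j$ all have the value $1$ with probability at most $u$, and they all
have the value $0$ with probability at most $1-u$. In the remaining case we
select a copy with value $1$ or one with value $0$ by a coin toss. The bias can
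be chosen so that $\Pr(x_j=1)=u$. We do this independently for all $j$. Now
average (\ref{eq_proj}), and apply the proved case of (\ref{eq_RQ}) to the
enlarged design, with $B^r\Lambda$ in place of $\Lambda$.
\eproof

An error that nobody finds is the step $e=\xi(0)$. It raises the level and
leaves the report unchanged. Lemma~\ref{lem_step} does not cover this atypical
step, so we assemble it from boundedly many random ones.

\medskip\noindent
{\bf Proof of Proposition~\ref{prop_TV}. }1.~Color the runs independently and
uniformly with the colors $1,\dots,r+2$. For $A\sus[r+1]$ let $x^A$ be the
indicator vector of the runs with color in $A$. For $A\ne\emptyset$ it is
distributed as in Lemma~\ref{lem_step}, with $u=|A|/(r+2)$. Every $F\in\cK$
misses one of the first $r+1$ colors, so $\sum_A(-1)^{|A|}(x^A)_F=0$. This means
that
$$
e=\sum_{\emptyset\ne A\sus[r+1]}(-1)^{|A|+1}\xi(x^A)\,.
$$
We obtain a lattice path from $0$ to $he$ made of $2^{r+1}-1$ straight segments,
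taken in a fixed order. The segment of $A$ consists of $h$ steps
$(-1)^{|A|+1}\xi(x^A)$. The levels along the path do not depend on the coloring
and are $O(h)=O(\sqrt m)$.

For $s$ of level $m$ let $w_*(s)$ be the minimum of $w(s+v)$ over the endpoints
$v$ of the segments. As $\log w$ is concave, $w(s+v)\ge w_*(s)$ for all points
$v$ of the path. We telescope along the path and apply Lemma~\ref{lem_step} to
each step, read from its lower end. This gives
$$
\E\sum_{s\colon s_\emptyset=m}w_*(s)\,|\rho(s+he)-\rho(s)|
\le2^{r+1}h\cdot o\big(\sqrt{d/m}\,\big)=o(1)\,.
$$
Keep only the terms with $P(s)>0$. With $S=S_m$ independent of the coloring, we
get
\begin{equation}\label{eq_path}
\E\Big[\,\frac{w_*(S)}{w(S)}\,\Big|\frac{\rho(S+he)}{\rho(S)}-1\Big|\,\Big]=o(1)\,.
\end{equation}
Each endpoint $v$ has $|z(v)|=O(h\sqrt d)=O(\sqrt m)$, and the mean of
$|z(S)\cdot z(v)|$ over $S$ is at most $\sqrt m\,|z(v)|$. So the variable
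$$
0\le\log\frac{w(S)}{w_*(S)}\le
\sum_v\Big(\frac{|z(S)\cdot z(v)|}m+\frac{|z(v)|^2}{2m}\Big)
$$
has mean $O(1)$. By Markov's inequality and (\ref{eq_path}),
$\rho(S+he)/\rho(S)=1+o_P(1)$.

Let $\overline c$ be the report in $S$. Then $P(S)=P_{m,\pp}(\overline c)$ and
$P(S+he)=P_{m+h,\pp}(\overline c)$. We substitute the definition of $w$ and
obtain
\begin{equation}\label{eq_LR}
\log\frac{P_{m+h,\pp}(\overline c)}{P_{m,\pp}(\overline c)}
=-\sum_{F\in\cK_1}\Big(\frac hm\chi_F(0)z_F(S)+\frac{h^2\omega_F}{2m}\Big)+o_P(1)\,.
\end{equation}
The right side is $\lambda Z_1-\lambda^2/2+o_P(1)$, where
$\lambda=h\sqrt{I_1/m}=O(1)$. The total variation distance is the mean of
$(1-\mathrm{e}^y)_+$, where $y$ is the left side. This function of $y$ is
bounded and Lipschitz. By (\ref{eq_BE}) we may replace $Z_1$ with a standard
normal $Z$ at a cost of $o(1)$. Finally,
$$
\E\big(1-\mathrm{e}^{\lambda Z-\lambda^2/2}\big)_+
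=\Phi(\lambda/2)-\Phi(-\lambda/2)=\Gamma(\lambda)\,.
$$

2.~For a given number of errors, the probability of a matrix $(X_{ij})$ depends
only on the counts $c_j$. With $\eta=h/(m+h)$ we therefore have
$$
P_{m+h,\pp'}(\overline c)=P_{m+h,\pp}(\overline c)
\prod_{j\in J}(1-\eta)^{c_j}(1+\omega_j\eta)^{m+h-c_j}\,.
$$
Write $c_j=p_jm+\sigma_jz_j$, where $z_j=z_{\{j\}}(S)$. Note that
$p_j(1+\omega_j)=\omega_j$ and $\sigma_j(1+\omega_j)=-\chi_{\{j\}}(0)$. By
Taylor's formula, the logarithm of the $j$-th factor is
$$
\frac hm\chi_{\{j\}}(0)z_j+\frac{h^2\omega_j}{2m}
+O\Big(\frac{h^2}{m^2}|z_j|+\frac{h^3}{m^2}\Big)\,.
$$
As $\E|z_j|\le\sqrt m$ and $h^2d\le\Lambda m$, the error terms add up to
$o_P(1)$. The main terms cancel the singletons in (\ref{eq_LR}). What remains
is $\lambda Z_2-\lambda^2/2+o_P(1)$ with $\lambda=h\sqrt{I_2/m}$, and we finish
as in item~1.
\eproof

\section{Concluding remarks}\label{sec_concl}

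The bound on the size of the overlaps cannot be dropped from
Theorem~\ref{thm_main}. Take $k$ runs with efficiency $\frac12$, let $\cK$
contain all sets of runs, and let $m=2^{k-1}\to\infty$. Then $I_1/m\to2$, and
item~1 would limit the probability of exact recovery to about
$\Gamma(\sqrt2)=0.520\dots$ But inclusion--exclusion now gives the number of
errors found by at least one run. For every $m'=m+o(m)$ this number equals $m'$
with probability $(1-2^{-k})^{m'}\to\mathrm{e}^{-1/2}=0.606\dots$ We do not
know how fast $r$ may grow with $m$ before the theorem fails.

Our estimators, like the multiset $V$, have only cardinalities at their
disposal. If the positions of the errors found are revealed, then $O(\log m)$
runs find every error with probability tending to $1$. By
Corollary~\ref{cor_two}, when only the triples are revealed the two
proofreaders together need a number of runs growing faster than $\sqrt m$, and
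any such number suffices.

The design in Theorem~\ref{thm_main} is fixed before any count is seen. Can an
adaptive choice of the pairs of runs improve on Corollary~\ref{cor_two}? Our
proof does not answer this, and it does not cover efficiencies that tend to $0$
or $1$.

\end{document}
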